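# Resetting Dyson Brownian motion on a random subspace: the exact stationary state for β = 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an $N\times N$ complex Hermitian matrix whose entries diffuse, with or without a harmonic trap, and which is reset only in part: each reset erases a uniformly random subspace of dimension $m$. For $m=N$ and Poissonian resets this is the $\beta=2$ resetting Dyson Brownian motion of Biroli, Majumdar and Schehr. For $m<N$ the process never renews itself. We nevertheless obtain the stationary joint distribution of the eigenvalues for all $N$ and $m$. Given the reset times, it is a Vandermonde determinant times a determinant built from $N$ one-particle resetting problems. Our other results concern the untrapped gas. For $m=o(N)$, the scaled density converges to a law on $[-\sqrt e,\sqrt e]$ given by the Lambert function. Polynomial linear statistics then have Gaussian fluctuations on the scale $\sqrt{mN}$, caused only by the randomness of the reset times. For $m=1$ and periodic resets, the eigenvalues form a determinantal process with a closed-form kernel. In this case we prove Tracy–Widom statistics at the edge, and sine statistics in the bulk away from the origin.

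## I. Introduction

When the entries of a complex Hermitian matrix diffuse independently, its eigenvalues move as a gas with logarithmic repulsion, the Dyson Brownian motion with $\beta=2$ [1]. In a harmonic trap, the gas relaxes to the eigenvalue law of the Gaussian Unitary Ensemble (GUE). This equilibrium state is determinantal and very rigid, and its rightmost particle follows the Tracy–Widom law [2].

Stochastic resetting [3] drives a system instead to a nonequilibrium stationary state (NESS). Biroli, Majumdar and Schehr [4] applied it to Dyson Brownian motion by setting the whole matrix to zero at Poissonian times. Their NESS is a mixture of Gaussian ensembles over the time elapsed since the last reset. Its fluctuations are as large as its averages, and without a trap its density has unbounded support.

That solution rests on renewal, since every reset wipes out the past. Much less is known when a reset leaves part of the system in place. For *noninteracting* particles reset in random batches, de Mauro, Majumdar and Schehr [5] found a closed recursion for the marginals. For a tridiagonal matrix with independently reset entries, Akemann, Majumdar and Päßler [6] left the joint eigenvalue law open and computed the density numerically.

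The matrix picture of Ref. [4] suggests a partial reset that has no counterpart for labelled particles. Setting a matrix to zero erases all $N$ dimensions on which it acts. *What is the NESS if each reset erases only a random subspace of dimension $m$?* Such a reset puts $m$ eigenvalues at the origin and displaces all the others, so the gas both interacts and keeps a memory. We show that it is still exactly solvable for $\beta=2$. We obtain:

- the joint distribution of the eigenvalues for all $N$ and $m$, with or without a trap, in terms of single particles under partial resetting $x\to Ux$, a random-factor version of the protocol of Ref. [7];
- a closed form for this state and its correlation kernel, for $m=1$, periodic resets and no trap;
- the limiting density and the fluctuations of polynomial linear statistics, for $m=o(N)$ and no trap;
- the extreme value and local bulk statistics, for $m=1$, periodic resets and no trap.

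Our tools come from the theory of polynomial ensembles. It is known that this class is preserved by adding a GUE matrix, taking a corner, or multiplying by a truncated unitary matrix [8–12]. Lemma 1 below is a Fourier-space version of this principle. Our NESS is also a matrix perpetuity, for which solvable positive definite examples are known [13–15]. The contour-crossing argument in the bulk follows Johansson [16]. To our knowledge, the model, its stationary state and the limit theorems for it are new.

Section II defines the model and states the results. Section III contains the proofs, and Section IV concludes. Appendix A proves an a priori bound.

## II. The model and the main results

### A. The model

**Free evolution.** Let $H$ denote a GUE matrix with density proportional to $e^{-\operatorname{Tr}H^2/2}$. Over a time $\delta$ without resets,

$$X\ \to\ e^{-\mu\delta}X+\sqrt{\nu(\delta)}\,H,\qquad \nu(\delta)=\frac{D(1-e^{-2\mu\delta})}{2\mu},$$

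with a fresh $H$. Here $\mu\ge0$ is the trap stiffness, and $\nu(\delta)=D\delta$ for $\mu=0$. This is the $\beta=2$ dynamics of Ref. [4].

**Resets.** Fix $1\le m\le N$. At each reset,

$$X\ \to\ PXP,$$

where $P$ is a fresh Haar-distributed orthogonal projection of rank $N-m$.

**The clock.** We look backwards from the observation time. Let $\delta_0$ be the time since the last reset, and let $\delta_1,\delta_2,\dots$ be the earlier intervals between resets. We take

$$\delta_n=\varepsilon\,\xi_n/r,\qquad \varepsilon=m/N,$$

so that on average $rN$ dimensions are erased per unit time, for every $m$.

Throughout, the $\xi_n$ are positive, independent of each other and of the matrices, and have finite moments of all orders. Their laws do not depend on $N$. The variables $\xi_1,\xi_2,\dots$ are identically distributed, with mean $1$ and variance $v$. There are two main examples.

- The *Poisson clock*: all $\xi_n$ are standard exponential variables, so $v=1$.
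- The *periodic clock*, observed at a fixed phase $s\in(0,1]$: $\xi_0=s$ and $\xi_n=1$ for $n\ge1$, so $v=0$.

**The NESS.** Put $T_n=\delta_0+\dots+\delta_{n-1}$ and $A_n=P_1\cdots P_n$, with $T_0=0$ and $A_0=1$. Iterating the two rules gives

$$X=\sum_{n\ge0}e^{-\mu T_n}\sqrt{\nu(\delta_n)}\;A_nH_nA_n^\dagger. \tag{1}$$

Since $\mathbb E\operatorname{Tr}A_nA_n^\dagger=N(1-\varepsilon)^n$, the series converges in $L^2$ and any initial condition in the remote past is forgotten. The NESS is the law of (1).

### B. Main results

We write $\Delta(x)=\prod_{i<l}(x_l-x_i)$. In determinants, $1\le i\le N$ and $0\le j\le N-1$.

**Joint distribution.** Define the random factors

$$U_j=0\quad(j<m),\qquad U_j\sim\mathrm{Beta}(j-m+1,\,m)\quad(j\ge m).$$

Consider an auxiliary particle $j$ on the line. It evolves by $x\to e^{-\mu\delta}x+\sqrt{\nu(\delta)}\,\mathcal N(0,1)$ and jumps by $x\to U_jx$ at each ring of the clock. Given the clock, its stationary density is

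$$f_j(x)=\mathbb E_U\left[\frac{e^{-x^2/2\sigma_j^2}}{\sqrt{2\pi\sigma_j^2}}\right],\qquad \sigma_j^2=\sum_{n\ge0}e^{-2\mu T_n}\nu(\delta_n)\prod_{l=1}^nU_{j,l}^2, \tag{2}$$

where the $U_{j,l}$ are independent copies of $U_j$.

**Theorem 1.** *Let $1\le m\le N$ and $\mu\ge0$. Given the clock, the eigenvalues of $X$ have joint density*

$$\frac{1}{1!\,2!\cdots N!}\;\Delta(x)\,\det\big[(-\partial)^jf_j(x_i)\big]. \tag{3}$$

*The joint density in the NESS is the average of (3) over the clock.*

For $m=N$, all the $\sigma_j^2$ equal $\nu(\delta_0)$ and (3) is a GUE density. The Poisson average then gives the $\beta=2$ result of Ref. [4].

From now on $\mu=0$. We use the scaled matrix $Y=X\sqrt{r/(ND)}$, with eigenvalues $y_i$, and the odd entire function

$$\varphi(w)=w\exp\left(\int_0^w\frac{e^{t^2/2}-1}{t}\,dt\right).$$

**Theorem 2.** *Let $\mu=0$ and $m=1$, with the periodic clock. For Hermitian $K$ with eigenvalues $k_i$,*

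$$\mathbb E\,e^{N\operatorname{Tr}KY}=e^{\frac s2\operatorname{Tr}K^2}\prod_{i<l}\frac{\varphi(k_l)-\varphi(k_i)}{k_l-k_i}. \tag{4}$$

*The points $Ny_i$ form a determinantal process with kernel*

$$\mathcal K_N(x,x')=\int\frac{du}{2\pi i}\oint\frac{dw}{2\pi i}\;e^{\frac s2(u^2-w^2)-xu+x'w}\,\varphi'(w)\,\frac{(\varphi(u)/\varphi(w))^N-1}{\varphi(u)-\varphi(w)}, \tag{5}$$

*where $u$ runs up any vertical line and $w$ encircles $0$ counterclockwise.*

**Average density and linear statistics.** Let $\rho$ be the even function on $[-\sqrt e,\sqrt e]$ given for $y>0$ by

$$y=\sqrt{\frac{\sin2\theta}{2\theta}}\;e^{\theta\cot2\theta},\qquad \rho(y)=\frac{\sqrt{\theta\tan\theta}}{\pi},\qquad 0\le\theta<\frac\pi2. \tag{6}$$

It vanishes like a square root at $\pm\sqrt e$ and diverges like $\pi^{-1}\sqrt{2\ln(1/|y|)}$ at the origin. Let $G(z)=1/z+\cdots$ be the series that solves

$$zG=e^{G^2/2}, \tag{7}$$

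and define the series $G_t=\varphi^{-1}(e^{-t}\varphi(G))$. We write $[z^k]$ for the coefficient of $z^k$.

**Theorem 3.** *Let $\mu=0$, with any clock as in Section II A, and let $N\to\infty$ with $m/N\to0$. The empirical distribution of the $y_i$ converges weakly in probability to $\rho(y)\,dy$. This law has Stieltjes transform $G$ and even moments $\int y^{2k}\rho=(2k+1)^{k-1}/(2^kk!)$. For every real polynomial $g$,*

$$\frac{\sum_ig(y_i)-N\int g\rho}{\sqrt{mN}}\ \Rightarrow\ \mathcal N(0,v\Sigma_g^2),\qquad \Sigma_g^2=\frac14\int_0^\infty\Big([z^{-1}]\,g'(z)G_t(z)^2\Big)^2dt. \tag{8}$$

*The numerator equals a deterministic linear combination of the $\xi_n-1$, $n\ge1$, up to an error that is $O(m)$ in every $L^p$.*

For example, $\Sigma_g^2=1/4$ for $g(y)=y^2$. With the Poisson clock, the fluctuation scale $\sqrt{mN}$ grows with $m$ towards the scale $N$ found in Ref. [4]. With the periodic clock and $m=1$, the fluctuations are $O(1)$, as in equilibrium.

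**Extreme value statistics.** Let $F_2$ be the GUE Tracy–Widom distribution function.

**Theorem 4.** *Let $\mu=0$ and $m=1$. For any clock as in Section II A, $y_{\max}\to\sqrt e$ in probability. For the periodic clock and every real $p$,*

$$\mathrm{Prob}\big[y_{\max}\le\sqrt e+e^{1/6}N^{-2/3}p\big]\to F_2(p).$$

Erasing one dimension at a time thus confines the gas within a sharp edge at $\sqrt{eND/r}$, without any trap.

**Bulk statistics.**

**Theorem 5.** *Let $\mu=0$ and $m=1$, with the periodic clock, and fix $0<|y|<\sqrt e$. The correlation functions of the points $N(y_i-y)$ converge locally uniformly to those of the determinantal process with kernel*

$$\frac{\sin\big(\pi\rho(y)(p-q)\big)}{\pi(p-q)}.$$

## III. Derivation of the results

### A. Joint distribution

For entire functions $h_0,\dots,h_{N-1}$ and Hermitian $K$, put

$$\mathcal D[h](K)=\frac{\det[k_i^{\,j}\,h_j(k_i)]}{\Delta(k)},$$

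extended by continuity to repeated eigenvalues. The key fact is that a reset acts separately on each $h_j$.

**Lemma 1.** *We have $\mathbb E\,\mathcal D[h](PKP)=\mathcal D[\tilde h](K)$, where $\tilde h_j(k)=\mathbb E\,h_j(U_jk)$.*

*Proof.* First take $k^jh_j(k)=k^{n_j}$, with integers $n_j\ge j$. If two of the $n_j$ coincide, both sides vanish. Otherwise $\mathcal D[h]=\pm\chi_\lambda$, where $\chi_\lambda$ is the Schur polynomial whose shifted parts $\lambda_i+N-i$ are the $n_j$.

For Haar unitary $O$, Schur polynomials satisfy $\mathbb E\,\chi_\lambda(OBO^\dagger K)=\chi_\lambda(B)\chi_\lambda(K)/\chi_\lambda(1)$ [17]. Since $PKP$ and $PK$ have the same eigenvalues, we must show that

$$\frac{\chi_\lambda(P)}{\chi_\lambda(1)}=\prod_{j}\mathbb E\,U_j^{\,n_j-j}, \tag{9}$$

with the convention $0^0=1$.

The left side vanishes unless $\lambda$ has at most $N-m$ parts, that is, unless $0,\dots,m-1$ all occur among the $n_j$. Because $n_j\ge j$, this means that $n_j=j$ for all $j<m$. The right side vanishes in the same cases.

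In the remaining case, Weyl's dimension formula gives $\chi_\lambda(1)=\prod_{l<j}|n_j-n_l|/(j-l)$. The value $\chi_\lambda(P)$ is the same product restricted to $l\ge m$. Their ratio is

$$\prod_{j\ge m}\frac{j(j-1)\cdots(j-m+1)}{n_j(n_j-1)\cdots(n_j-m+1)}.$$

The factor with index $j$ is the moment of order $n_j-j$ of $\mathrm{Beta}(j-m+1,m)$. This proves (9).

For entire $h_j$, expand by multilinearity. The expansion converges absolutely, because $|\chi_\lambda(K)|\le\chi_\lambda(1)\|K\|^{|\lambda|}$ and $\chi_\lambda(1)$ grows polynomially in the $n_j$. ∎

*Proof of Theorem 1.* Fix the clock. Suppose that a random matrix has Fourier transform $\mathbb E\,e^{i\operatorname{Tr}KX}=\mathcal D[h](K)$. The zero matrix has this property, with $h_j=1$.

Free evolution replaces $h_j(k)$ by $e^{-\nu(\delta)k^2/2}h_j(e^{-\mu\delta}k)$. A reset replaces $h_j$ by $\tilde h_j$, by Lemma 1 and the identity $\operatorname{Tr}(K\,PXP)=\operatorname{Tr}(PKP\,X)$. These are exactly the update rules for the characteristic function of particle $j$.

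Start the matrix and the particles from zero at the $n$-th last reset, and let $n\to\infty$. For distinct $k_i$, the Fourier transform of (1) is therefore

$$\frac{\det[k_i^{\,j}\hat f_j(k_i)]}{\Delta(k)},\qquad \hat f_j(k)=\int e^{ikx}f_j(x)\,dx. \tag{10}$$

It remains to invert (10). We have $\sigma_j^2\ge\nu(\delta_0)>0$. By Minkowski's inequality, $\sigma_j$ has finite moments of all orders for almost every clock. Hence $\psi_j=(-\partial)^jf_j$ is integrable against polynomials, and $\hat\psi_j(k)=(ik)^j\hat f_j(k)$.

Consider the unitarily invariant signed measure with eigenvalue density (3). The Harish-Chandra–Itzykson–Zuber formula [18] reads

$$\mathbb E_O\,e^{i\operatorname{Tr}KO\,\mathrm{diag}(x)\,O^\dagger}=\frac{1!\cdots(N-1)!\;\det[e^{ik_lx_{l'}}]}{\Delta(ik)\Delta(x)}.$$

By Andréief's identity, the Fourier transform of this measure is $\det[\hat\psi_j(k_i)]/\Delta(ik)$, which equals (10). A finite signed measure is determined by its Fourier transform, and the theorem follows. ∎

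### B. The closed form

*Proof of Theorem 2.* For the matrix $NY$, the variances $\nu(\delta_n)$ become $s,1,1,\dots$. For $m=1$ and $j\ge1$, the variable $-\ln U_j$ is exponential with rate $j$. So (2) becomes

$$\sigma_j^2=s+\sum_{n\ge1}e^{-2t_n},$$

where the $t_n$ form a Poisson process of rate $j$ on $(0,\infty)$. Campbell's formula gives

$$\int e^{ux}\psi_j(x)\,dx=u^je^{su^2/2}\exp\left(j\int_0^\infty\big(e^{u^2e^{-2t}/2}-1\big)dt\right)=e^{su^2/2}\varphi(u)^j \tag{11}$$

for all complex $u$. This also holds for $j=0$.

The determinant in (10) is thus a Vandermonde determinant in the variables $\varphi(ik_l)$. The characteristic function of $N\operatorname{Tr}KY$ is entire, and its analytic continuation is (4).

Since $\varphi'/\varphi=e^{u^2/2}/u$, the function $\varphi$ is bounded on vertical strips. We can therefore invert (11) along any vertical line:

$$\psi_j(x)=\int\frac{du}{2\pi i}\,e^{su^2/2-xu}\varphi(u)^j.$$

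The only zero of $\varphi$ is a simple zero at $0$. Hence

$$Q_l(x)=\oint\frac{dw}{2\pi i}\,e^{-sw^2/2+xw}\frac{\varphi'(w)}{\varphi(w)^{l+1}}$$

is a polynomial of degree $l$. By (11), $\int Q_l\psi_j\,dx=\oint\frac{dw}{2\pi i}\varphi^{j-l-1}\varphi'=\delta_{jl}$.

A density proportional to $\det[Q_j(x_i)]\det[\psi_j(x_i)]$, with biorthonormal families, is determinantal with kernel $\sum_{j<N}\psi_j(x)Q_j(x')$ [19]. Summing the geometric series gives (5). In particular, the integrand of (5) is singular only at $w=0$. ∎

### C. Density and linear statistics

We now prove Theorem 3. In this subsection, $O(\cdot)$ denotes a bound in every $L^p$, uniform in $N$, $m$ and $n$.

Let $Y_0=Y$, and let $Y_n$ be the scaled matrix just before the $n$-th last reset. With $\hat H_n=H_n/\sqrt N$,

$$Y_n=P_{n+1}Y_{n+1}P_{n+1}+\sqrt{\varepsilon\xi_n}\,\hat H_n.$$

Lemma 3 in Appendix A gives $\|Y_n\|=O(1)$. We follow the vector $M(n)$ of the moments $M_k(n)=N^{-1}\operatorname{Tr}Y_n^k$, for $k$ from $1$ up to a fixed degree. We set $M_0=1$.

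**The reset step.** Write $P=1-VV^\dagger$, where $V$ is an $N\times m$ Haar isometry. For a Hermitian matrix $B$ with moments $M_l$,

$$\det(1-tPB)=\det(1-tB)\,\det\big(V^\dagger(1-tB)^{-1}V\big).$$

Taking logarithms as power series in $t$ gives

$$\operatorname{Tr}(PBP)^k-\operatorname{Tr}B^k=-k\,[t^k]\operatorname{Tr}\ln\sum_{l\ge0}t^l\,V^\dagger B^lV. \tag{12}$$

Write $V^\dagger B^lV=M_l+E_l$, where $E_l$ has mean zero. For a unit vector $\omega\in\mathbb C^m$, concentration on the sphere gives $\mathrm{Prob}[|\omega^\dagger E_l\omega|>x\|B\|^l]\le2e^{-c_0Nx^2}$, with an absolute constant $c_0>0$. The norm of $E_l$ is at most twice the maximum of $|\omega^\dagger E_l\omega|$ over a net of $81^m$ unit vectors [20]. Hence $\|E_l\|=O(\sqrt\varepsilon)$ for $B=Y_{n+1}$.

Divide (12) by $N$ and expand in the $E_l$. The term of order zero is $\varepsilon F_k^{\rm r}(M)$, where

$$F^{\rm r}_k(M)=-k\,[t^k]\ln\sum_{l\ge0}M_lt^l.$$

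The linear terms are centred and $O(\varepsilon^{3/2})$. The other terms are $O(\varepsilon^2)$.

**The diffusion step.** Expand $N^{-1}\operatorname{Tr}(B+\sqrt{\varepsilon\xi}\,\hat H)^k$. By Wick's rule, its mean over $H$ is $M_k+\varepsilon\xi F_k^{\rm d}(M)+O(\varepsilon^2)$, where

$$F_k^{\rm d}(M)=\frac k2\sum_{l=0}^{k-2}M_lM_{k-2-l}.$$

Its gradient in $H$ has norm at most $k\sqrt{\varepsilon\xi}\,\|B+\sqrt{\varepsilon\xi}\hat H\|^{k-1}/N$. The Gaussian inequality $\|f-\mathbb Ef\|_p\le C_p\|\nabla f\|_p$ [21] shows that the centred part is $O(\sqrt\varepsilon/N)=O(\varepsilon^{3/2})$.

Combining the two steps gives

$$M(n)=M(n+1)+\varepsilon\big(\xi_nF^{\rm d}+F^{\rm r}\big)(M(n+1))+\varepsilon^{3/2}\zeta_n+O(\varepsilon^2). \tag{13}$$

Here $\zeta_n=O(1)$ is centred given the history up to $Y_{n+1}$.

**Linearization.** The $k$-th component of $F^{\rm d}+F^{\rm r}$ is $-kM_k$ plus a polynomial in $M_1,\dots,M_{k-1}$. This vector field therefore has a unique zero $M^*$. Its Jacobian $J$ at $M^*$ is triangular, with eigenvalues $-1,-2,\dots$.

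Put $d(n)=M(n)-M^*$. We show by induction on $k$ that $d_k(n)=O(\sqrt\varepsilon)$ for $n\ge1$. If this holds for the smaller indices, (13) reads

$$d_k(n)=(1-\varepsilon k)\,d_k(n+1)+\varepsilon\zeta_n'+O(\varepsilon^{3/2}),$$

with martingale differences $\zeta_n'=O(1)$. Iterate this relation. The martingale terms sum to $O(\sqrt\varepsilon)$ by Burkholder's inequality, and so do the errors by the triangle inequality. This completes the induction.

Inserting this bound into (13) gives

$$d(n)=(1+\varepsilon J)\,d(n+1)+\varepsilon(\xi_n-1)F^{\rm d}(M^*)+\varepsilon^{3/2}\zeta_n''+O(\varepsilon^2),$$

again with martingale differences $\zeta''_n=O(1)$. For small $\varepsilon$ we have $\|(1+\varepsilon J)^n\|\le C(1-\varepsilon)^n$. Also $d(0)=d(1)+O(\varepsilon)$ by (13). A second iteration yields

$$d(0)=\varepsilon\sum_{n\ge1}(\xi_n-1)(1+\varepsilon J)^{n-1}F^{\rm d}(M^*)+O(\varepsilon). \tag{14}$$

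After multiplication by $N$, this is the last assertion of Theorem 3, once $M^*$ is identified below. By Lyapunov's central limit theorem, $d(0)/\sqrt\varepsilon$ converges in law to

$$\sqrt v\int_0^\infty e^{tJ}F^{\rm d}(M^*)\,d\mathcal B_t, \tag{15}$$

where $\mathcal B$ is a standard Brownian motion.

**The limiting density.** Encode a sequence $(d_k)$ by the series $h(z)=\sum_{k\ge1}d_kz^{-k}/k$, and put $G=\sum_{k\ge0}M_kz^{-k-1}$. Then $F^{\rm d}$ is encoded by $G^2/2$ and $F^{\rm r}$ by $-\ln(zG)$. So $M^*$ solves (7), and Lagrange inversion gives the stated moments.

These numbers are limits of moments of probability measures, and they grow at most exponentially. They therefore determine a compactly supported probability measure, to which the empirical distribution converges in probability.

By (7), the Stieltjes transform of this measure satisfies

$$G^2=-W_0(-z^{-2}),\qquad zG=e^{-W_0(-z^{-2})/2},$$

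where $W_0$ is the principal branch of the Lambert function. Thus $G$ is analytic off $[-\sqrt e,\sqrt e]$, with continuous boundary values away from $0$. There is no atom at $0$, since $zG\to0$ there.

On its cut, $W_0$ takes the values $-2\theta\cot2\theta\pm2i\theta$ with $0\le\theta<\pi/2$ [22]. For $0<y<\sqrt e$ it follows that $G(y-i0)=w(\theta)$, where

$$w(\theta)=\sqrt{\theta\cot\theta}+i\sqrt{\theta\tan\theta} \tag{16}$$

and $y=e^{w(\theta)^2/2}/w(\theta)$. Stieltjes inversion gives (6).

**The variance.** A perturbation encoded by $h$ changes $G$ by $-h'(z)$. From (7) we have $dz/dG=z(G-1/G)$ and $d\ln\varphi(G)/dG=z$. Therefore

$$Jh=-\Big(G-\frac1G\Big)\frac{dh}{dz}=-\frac{dh}{d\ln\varphi(G)}.$$

So $e^{tJ}$ replaces $\varphi(G)$ by $e^{-t}\varphi(G)$, and $e^{tJ}F^{\rm d}(M^*)$ is encoded by $G_t^2/2$. For $g=\sum g_ky^k$ we have $\sum g_kd_k=[z^{-1}]\,g'(z)h(z)$. Together with (15), this proves (8). ∎

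### D. Extreme value statistics

For $\operatorname{Re}w>0$, let $L=\ln\varphi$ be the branch that is real on the positive axis, and put

$$z(w)=L'(w)=e^{w^2/2}/w.$$

Let $\Gamma$ be the curve (16). As $\theta$ increases, $\operatorname{Re}w$ decreases from $1$ to $0$ and $\operatorname{Im}w$ increases from $0$ to $\infty$. Along $\Gamma$ we have $|w|\ge1$, and $z(w)$ is real and decreases from $\sqrt e$ to $0$.

**Lemma 2.** *Let $w_0=a+ib\in\Gamma$.*

1. *For $0<t<b$, we have $-\pi/2<\arg z(a+it)<0$.*
2. *For $b<t\le\infty$, the difference $L(a+it)-L(w_0)$ has negative real part and positive imaginary part.*
3. *For $|t|\le\infty$, we have $|\operatorname{Im}L(a+it)|<\pi$.*

*Proof.* The argument of $z(a+it)$ is

$$\Phi(t)=at-\arctan(t/a),\qquad\text{with}\quad \Phi'(t)=a\Big(1-\frac1{a^2+t^2}\Big).$$

It is strictly convex for $t>0$, exceeds $-\pi/2$, and vanishes at $0$ and $b$. This proves part 1.

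For $t>b$ we have $0<\Phi'<1$ and $0<\Phi<t$. Taking $\Phi$ as the integration variable,

$$L(a+it)-L(w_0)=i\int_0^{\Phi(t)}R(\Phi)\,e^{-\Phi^2/2}e^{i\Phi}\,d\Phi,\qquad R(\Phi(t))=\frac{e^{(a^2-t^2+\Phi(t)^2)/2}}{|a+it|\,\Phi'(t)}.$$

The function $R$ is positive and decreasing, so it is a mixture of indicators of intervals $(0,T)$. It suffices to show that $\int_0^Te^{-\Phi^2/2}\sin\Phi\,d\Phi$ and $\int_0^Te^{-\Phi^2/2}\cos\Phi\,d\Phi$ are positive for $0<T\le\infty$. The first is an alternating sum with decreasing terms. The second is clearly positive for $T\le\pi/2$, and is at least $e^{-\pi^2/8}(1-2/\pi)$ for larger $T$. This proves part 2.

Finally, since $a\le1$,

$$|\operatorname{Re}z(a+it)|=e^{(a^2-t^2)/2}\,\frac{|a\cos at+t\sin at|}{a^2+t^2}\le\frac{a(1+t^2)e^{(1-t^2)/2}}{a^2+t^2}\le\frac{2a}{a^2+t^2}.$$

The last inequality is strict for $t^2\ne1$, and its right side has integral $\pi$ over $t>0$. This proves part 3. ∎

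For $y>0$ put $S(w)=L(w)-yw$. Both $\operatorname{Re}S$ and $e^{NS}$ are defined for all $w\neq0$. By (5),

$$\mathcal K_N(Ny+p,Ny+q)=\int\frac{du}{2\pi i}\oint\frac{dw}{2\pi i}\,e^{\frac s2(u^2-w^2)-pu+qw}\,\varphi'(w)\,I_N(u,w),$$

$$I_N=\frac{e^{N(S(u)-S(w))}-e^{-Ny(u-w)}}{\varphi(u)-\varphi(w)}. \tag{17}$$

The factor $e^{su^2/2}$ is integrable in the vertical direction. Expanding (17) again as a geometric sum gives a bound that is insensitive to the zeros of the denominator:

$$|I_N|\le\frac N{|\varphi(w)|}\exp\Big(N\max\big\{\operatorname{Re}[S(u)-S(w)],\ -y\operatorname{Re}(u-w)\big\}\Big). \tag{18}$$

*Proof of Theorem 4.* Consider first the periodic clock. Take $y=\sqrt e$ and $c=(\sqrt eN)^{1/3}$. Then

$$S(1+h)-S(1)=\sqrt e\,\Big(\frac{h^3}3-\frac{h^4}{12}\Big)+O(h^5). \tag{19}$$

Fix a small $\eta>0$. We use contours symmetric about the real axis, and describe their upper halves.

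The $u$-contour runs straight from $1$ to $1+\eta e^{i\pi/3}$, then along $|u-1|=\eta$ to $1+i\eta$, and then vertically. On the first two pieces, $\operatorname{Re}S(u)<S(1)$ for $u\ne1$ by (19), the quartic term giving the sign near the vertical direction. On the third piece, including its end at infinity, the same inequality holds by part 2 of Lemma 2 with $w_0=1$.

The $w$-contour runs straight from $1$ to $1+\eta e^{2\pi i/3}$, and then follows a circle $|w|=\varrho<1$ to the negative axis. Using $|\sin2n\theta|\le2n\sin\theta$ on $[0,\pi]$, we get

$$\frac d{d\theta}\operatorname{Re}S(\varrho e^{i\theta})=\sqrt e\,\varrho\sin\theta-\sum_{n\ge1}\frac{\varrho^{2n}\sin2n\theta}{2^nn!}\ge\varrho\sin\theta\,\big(\sqrt e-\varrho e^{\varrho^2/2}\big)\ge0.$$

Together with (19), this gives $\operatorname{Re}S(w)>S(1)$ for $w\neq1$. We finally replace the tip $\operatorname{Re}w>1-1/c$ by a vertical segment, on which $S(w)-S(1)=O(1/N)$. Then $\operatorname{Re}(u-w)\ge1/c$ everywhere.

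Fix $p_0$. For $p,q\ge p_0$, consider the conjugated kernel

$$\tilde{\mathcal K}_N(p,q)=c\,e^{c(p-q)}\,\mathcal K_N(\sqrt eN+cp,\sqrt eN+cq).$$

Its integrand depends on $p,q$ through $e^{-cp(u-1)+cq(w-1)}$, whose modulus is at most $e^{Cc}e^{-q}$.

If $u$ or $w$ is at distance at least $\eta$ from $1$, then (18) gives $|I_N|\le CNe^{-c^2}$ for large $N$. If both are within $\eta$ of $1$, then $|\varphi(u)-\varphi(w)|\ge|u-w|/C$, and the second term of (17) is at most $Cce^{-c^2}$. These parts contribute $o(1)e^{-q}$.

In the remaining term, set $u=1+\tilde u/c$ and $w=1+\tilde w/c$. By (19), the integrand is bounded by $Ce^{-q}e^{-(|\tilde u|^3+|\tilde w|^3)/6}$. Hence $|\tilde{\mathcal K}_N(p,q)|\le Ce^{-q}$, and

$$\tilde{\mathcal K}_N(p,q)\to\int\frac{d\tilde u}{2\pi i}\int\frac{d\tilde w}{2\pi i}\;\frac{e^{\tilde u^3/3-p\tilde u-\tilde w^3/3+q\tilde w}}{\tilde u-\tilde w}.$$

This is the Airy kernel. By Hadamard's inequality and dominated convergence, the Fredholm series for the probability of having no point in $(p_0,\infty)$ converges to $F_2(p_0)$ [2].

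Now take a general clock. Theorem 3 shows that $\mathrm{Prob}[y_{\max}<\sqrt e-\eta]\to0$ for every $\eta>0$. The periodic result and Eq. (A1) show that $\mathrm{Prob}[y_{\max}>\sqrt{\kappa e}+\eta]\to0$ for every $\kappa>1$. Hence $y_{\max}\to\sqrt e$ in probability. ∎

### E. Bulk statistics

*Proof of Theorem 5.* By symmetry we may take $0<y<\sqrt e$. Let $w_0=a+ib\in\Gamma$ solve $z(w_0)=y$, so that $b=\pi\rho(y)$. For $0<\alpha<1$, let $\Omega_\alpha$ be the compact region bounded by $\Gamma\cup\bar\Gamma$ and the line $\operatorname{Re}w=\alpha$.

**The zeros of the denominator.** The function $\varphi$ is not injective, so we first prove the following claim: *for some $\alpha<a$, if $u\in a+i[-\infty,\infty]$, $w\in\Omega_\alpha$ and $\varphi(u)=\varphi(w)$, then $u=w$.*

Consider first $w\in\Omega_a$. By part 1 of Lemma 2, $\arg L'\in(-\pi/2,0]$ on the upper half of $\Omega_a$. There, $\operatorname{Im}L$ increases strictly upwards and does not increase to the right. So on $\Omega_a$ it has the sign of $\operatorname{Im}w$, and $|\operatorname{Im}L|\le\operatorname{Im}L(w_0)$.

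By part 3, $\varphi(u)=\varphi(w)$ then forces $L(u)=L(w)$. By part 2, $|\operatorname{Im}u|\le b$. Thus $u$ and $w$ lie in the same half of $\Omega_a$, say the upper one.

Join $u$ to $w$ inside this half by a vertical segment followed by a horizontal one. If the vertical segment goes up, all increments of $L$ along the path have arguments in $(-\pi/2,\pi/2]$. Otherwise they have arguments in $(-\pi,0]$. In either case they cannot sum to zero unless $u=w$.

If the claim failed for a sequence $\alpha\uparrow a$, compactness would give pairs $u_n\ne w_n$ with $\varphi(u_n)=\varphi(w_n)$ and a common limit in $\Omega_a$. This is impossible because $\varphi'=z\varphi\ne0$ there. The claim follows.

**The contours.** Let $u$ run along $\operatorname{Re}u=a$. By parts 1 and 2 of Lemma 2, $\operatorname{Re}S(u)<\operatorname{Re}S(w_0)$ except at $w_0$ and $\bar w_0$.

Let $w$ follow $\Gamma$ from $1$ to a large height, beyond the line $\operatorname{Re}w=\alpha$, and then go horizontally to the imaginary axis. Complete the contour by reflection in both axes. We use three facts.

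- Along $\Gamma$ we have $d\operatorname{Re}S=(z(w)-y)\,d\operatorname{Re}w$, so $\operatorname{Re}S$ has its unique minimum at $w_0$.
- If the horizontal piece is high enough, then $|z|<y$ on it, so $\operatorname{Re}S$ keeps increasing.
- Under reflection, $\operatorname{Re}S(-\bar w)=\operatorname{Re}S(w)+2y\operatorname{Re}w$.

Hence $\operatorname{Re}S(w)>\operatorname{Re}S(w_0)$ on the whole contour, except at $w_0$ and $\bar w_0$.

**The limit.** Let $p,q$ be bounded. By (18), the part of the contour with $\operatorname{Re}w\le\alpha$ contributes an exponentially small amount.

On the remaining arc we split (17) into its two terms. By the claim, $1/(\varphi(u)-\varphi(w))$ is bounded away from the two crossing points of the contours. It is integrable near them, because the crossings are transversal. The first term therefore tends to zero by dominated convergence.

In the second term, close the arc along $\operatorname{Re}w=\alpha$, at an exponentially small cost. By the claim, the only pole inside $\Omega_\alpha$ is $w=u$, which is present when $|\operatorname{Im}u|<b$. Its residue gives

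$$\mathcal K_N(Ny+p,Ny+q)\to\int_{a-ib}^{a+ib}\frac{du}{2\pi i}\,e^{-(p-q)u}=e^{-a(p-q)}\,\frac{\sin b(p-q)}{\pi(p-q)},$$

locally uniformly in $p,q$. The factor $e^{-a(p-q)}$ cancels in all correlation functions. ∎

## IV. Conclusion

Erasing a random subspace destroys the renewal structure of resetting Dyson Brownian motion, but for $\beta=2$ the model stays solvable. Given the reset times, it separates into $N$ one-particle problems, each with its own resetting factor. Without a trap and for $m=o(N)$, the limiting density has bounded support, and the fluctuations of polynomial statistics on the scale $\sqrt{mN}$ come from the clock alone. For $m=1$ and a periodic clock, the gas recovers the Tracy–Widom and sine statistics of equilibrium, although its density is far from a semicircle.

We have not determined the edge fluctuations or the bulk statistics for a random clock. A formal extrapolation of (15) to the edge suggests that, for $m=1$, $\sqrt N(y_{\max}-\sqrt e)$ is asymptotically Gaussian with variance $v(2e-3\sqrt e)$. We have no proof of this. It also remains to analyse (3) at large $N$ with a trap or with $m$ proportional to $N$, and to find an exact solution for $\beta\ne2$.

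## Appendix A: Comparison of clocks and a bound on the norm

Let $\mu=0$, and let $Y^{\rm per}$ be the scaled NESS of the periodic clock with $s=1$. For $\kappa>1$ put

$$\Theta=\sup_{n\ge0}\,(\xi_0+\dots+\xi_{n-1}-\kappa n),\qquad Y'=\sqrt\kappa\,Y^{\rm per}+\sqrt{\varepsilon\Theta}\,\hat H,$$

with $Y^{\rm per}$, $\Theta$ and $\hat H$ independent. The variable $\Theta$ has finite moments of all orders, since for every $p\ge2$

$$\mathrm{Prob}[\Theta>x]\le\sum_{n\ge1}\frac{C_p\,n^{p/2}}{(x+(\kappa-1)n)^{p}}.$$

**Lemma 3.** *For all real $x$,*

$$\mathrm{Prob}[y_{\max}>x]\le2\,\mathrm{Prob}[\lambda_{\max}(Y')>x]. \tag{A1}$$

*Moreover, for each $p\ge1$, $\mathbb E\|Y\|^p$ is bounded uniformly in $N$ and $m<N$.*

*Proof.* Given the clock and the projections, $Y$ is a centred Gaussian matrix. The numbers $q_n=\operatorname{Tr}(A_n^\dagger KA_n)^2$ decrease to zero, and

$$\operatorname{Var}(\operatorname{Tr}KY)=\frac\varepsilon N\sum_{n\ge0}\xi_nq_n=\frac\varepsilon N\sum_{n\ge1}(\xi_0+\dots+\xi_{n-1})(q_{n-1}-q_n).$$

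This variance can only increase if the clock is replaced by $(\kappa+\Theta,\kappa,\kappa,\dots)$, which produces the law of $Y'$. So we can write $Y'=Y+Z$, where $Z$ is conditionally a centred Gaussian matrix independent of $Y$.

If $\omega$ is a top eigenvector of $Y$, then $\omega^\dagger Z\omega\ge0$ with conditional probability at least $1/2$. This proves (A1). Jensen's inequality gives $\mathbb E\|Y\|^p\le\mathbb E\|Y'\|^p$. The moments of $\|\hat H\|$ are bounded, so it remains to bound $Y^{\rm per}$.

For a fixed unit vector $\omega$, the variable $R_n=|A_n^\dagger\omega|^2$ is a product of $n$ independent copies of $U\sim\mathrm{Beta}(N-m,m)$. Averaging over the GUE matrices gives

$$\mathbb E\,e^{\pm N\omega^\dagger Y^{\rm per}\omega}=\mathbb E\,e^{\frac m2\sum_nR_n^2}\le\mathbb E\,e^{\frac m2\sum_nR_n}.$$

Multiplying $1-U$ by an independent $\mathrm{Gamma}(N)$ variable gives a $\mathrm{Gamma}(m)$ variable. Put $\Lambda=N(\sqrt e-1)$. For $0\le R\le1$, the inequalities of Jensen and Bernoulli give

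$$\mathbb E\,e^{-\Lambda R(1-U)}\le(1+\Lambda R/N)^{-m}\le(1+\Lambda/N)^{-mR}=e^{-mR/2}.$$

So $\exp(\Lambda R_n+\frac m2\sum_{l<n}R_l)$ is a supermartingale, and the exponential moment above is at most $e^\Lambda\le e^N$. A union bound over a net of $81^N$ unit vectors yields

$$\mathrm{Prob}\big[\|Y^{\rm per}\|>2x\big]\le2\cdot81^Ne^{N(1-x)},$$

which bounds all moments uniformly. ∎
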